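# Geodesics and Fréchet Means from the Metric Tensor: Global Quadratic Convergence at Polynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Riemannian manifold is known only through its metric tensor in a chart, a Fréchet mean has to be computed together with the geodesics that reach it. Rygaard, Hauberg and Markvorsen proposed *GEORCE-FM* for this task and stated that it converges to a local minimum of a discrete energy, locally at a quadratic rate. We show that its rate can be merely linear, and exponentially slow in the spread of the data. We introduce *Newton-FM*, which also uses only the metric and its first derivatives, and prove a stronger convergence theorem. On Hadamard manifolds, and more generally in Afsari's uniqueness balls, a warm start of polynomially many steps is followed by quadratic convergence to a discrete solution close to the global Fréchet mean. The iteration bound depends on one geometric condition number. It does not otherwise depend on the dimension, the number of data points, the weights or the grid. For analytic metrics, the exact mean is found to accuracy $\varepsilon$ at a cost polylogarithmic in $1/\varepsilon$.

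**Keywords:** Fréchet mean, geodesics, Newton continuation, mesh independence

**Mathematics Subject Classification:** 53C22, 65K10, 65Y20

## 1 Introduction

A Fréchet mean is only as computable as the geodesics behind it. For data $a_1,\dots,a_N$ on a Riemannian manifold $\mathcal M$ and weights $w_i>0$ with sum one, the mean is

$$\mu=\operatorname*{arg\,min}_{y\in\mathcal M}\sum_{i=1}^N w_i\operatorname{dist}^2(y,a_i). \tag{1}$$

In many applications the distance is unavailable, and one has only a smooth metric matrix $G$ on a chart domain $U\subseteq\mathbb R^d$. One can then minimize $\sum_i w_i\mathcal E(\gamma_i)$, where

$$\mathcal E(\gamma)=\int_0^L\ell(\gamma,\dot\gamma)\,dt,\qquad \ell(x,v)=\tfrac12v^\top G(x)v, \tag{2}$$

over curves that start at the data and share a free endpoint. We call such a family of curves a *star*.

Rygaard, Hauberg and Markvorsen [1] discretize this problem on $T$ cells and solve it with *GEORCE-FM*, at $O(NTd^3)$ operations per iteration. Their main result [1, Proposition 4] asserts convergence to a local minimum and a local quadratic rate. It gives no iteration bound and does not relate the limit to $\mu$. The quadratic rate also turns out to be false (Section 6).

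**In this paper**, we construct a method that does converge quadratically, and we bound the whole computation, from the initial curves to the exact mean. Let $D$ bound the lengths of the initial curves, let $m$ measure the variation of $G$ in its own norm, and let the curves lie in a ball of radius $r$ in which the mean is unique. With $\kappa\ge0$ an upper curvature bound, put

$$\chi=\frac{(1+3mD)^2}{\cos^2(r\sqrt\kappa)}.$$

Our main result, Theorem 4, shows that

$$O\big(\chi^5+\log\log(1/\varepsilon)\big)$$

Newton steps solve the discrete problem to accuracy $\varepsilon$ on every curve. It also bounds the distance from that solution to $\mu$ and the minimizing geodesics. All implied constants are absolute. The theorem covers the discretization of [1] and its extensions to every polynomial degree. For analytic metrics this gives a total cost of $Nd^3\operatorname{poly}(\chi,\log(1/\varepsilon))$ operations.

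For comparison, we give an example with $\chi=O(R^2)$ on which *GEORCE-FM* with exact line search needs $\Omega(e^{2R}/R^2)$ iterations to halve its energy gap.

## 2 Background and related work

**The metric** defines the norm $|v|_x=(v^\top G(x)v)^{1/2}$. A *call* at $(x,v)$ returns $G(x)$ and $\nabla_x(v^\top G(x)v)$, which is the information used in [1]. We count operations in exact real arithmetic, with quadrature nodes and weights tabulated.

**The Fréchet mean** is unique for sufficiently concentrated data. We use the following result of Afsari [3, Theorem 2.1], which builds on [5, 6]; see also [4, Section 2.1]. Let $\mathcal M$ be complete with sectional curvature at most $\kappa$, where $\kappa\ge0$. Let $\mathcal B$ be an open ball with centre $o$ and radius

$$r<\tfrac12\min\{\operatorname{inj}\mathcal M,\ \pi/\sqrt\kappa\}. \tag{3}$$

Then any two points of $\mathcal B$ are joined by a unique minimizing geodesic, which lies in $\mathcal B$. For data in $\mathcal B$, the mean is unique, lies in $\mathcal B$, and is the only critical point of the objective (1) in $\mathcal B$. On a Hadamard manifold every radius is allowed.

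**Computation of the mean.** Gradient descent [4], Newton's method [7] and interior-point methods [9] have been analysed when exact geometric operations are available. Newton's method is delicate for $r>\pi/(4\sqrt\kappa)$, where the objective need not be convex [4, Remark 2.19]. Séguin and Kressner [8] compute means of positive definite matrices by moving the data outwards from a common point and tracking the solution with Newton's method. We borrow this homotopy. Their application uses closed-form geometry, and their analysis treats the solution path and the order of the predictors.

Without such operations, Rumpf and Wirth [11] prove convergence of time-discrete geodesics. McPherson and Maggioni [10] work with local samples, a different and less direct source of information, and obtain an objective gap $O(1/k)$ from $\tilde O(k^{4d+3})$ samples. The geodesic solver *GEORCE* [2] underlies [1]. Its authors note that a sparse Newton step costs $O(Td^3)$, but needs second derivatives and lacks global convergence. We know of no earlier polynomial bound for the joint problem (1)–(2) in terms of calls to the metric.

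**Our tools** include finite-difference Newton steps [13], negative curvature steps [14], the mesh-independence principle [12] and Radau discretizations [15]. Polynomial approximation was used to integrate geodesics at polylogarithmic cost in [16], and our condition on the chart is modelled on self-concordance [17]. The contribution is a stability and error analysis that is uniform in the weights, the dimension and the degree, throughout the range (3).

## 3 Newton-FM

Divide $[0,L]$ into $T$ cells of length $\Delta=L/T$. Let $V$ be the space of continuous maps $[0,L]\to\mathbb R^d$ that are polynomials of degree at most $p$ on each cell. Let $Q$ be the composite Gauss–Radau rule with $p$ nodes per cell, including the left endpoint. It has positive weights and is exact in degree $2p-2$ on each cell [18]. Define

$$E(x)=\sum_iw_i\,e(x_i),\qquad e(x_i)=Q\big(\ell(x_i,\dot x_i)\big).$$

A star $x\in V^N$ is *feasible* if $x_i(0)=a_i$ and all $x_i(L)$ equal one point $y$. Differences of feasible stars form the space

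$$X=\{h\in V^N:\ h_i(0)=0,\ h_1(L)=\dots=h_N(L)\}.$$

Let $\mathcal D$ be the set of feasible stars whose nodal values and endpoint lie in $U$, and put $E=\infty$ outside $\mathcal D$. For $p=1$, $E$ is the energy of [1] divided by $2\Delta$.

We use two positive definite forms on $X$:

$$P_x(h,h)=\sum_iw_iQ\big(|\dot h_i|_{x_i}^2\big),\qquad S_x(h,h)=P_x(h,h)+\sum_iw_iQ\big(|h_i|_{x_i}^2\big).$$

The residual $\operatorname{res}(x)$ is the norm of $DE(x)$ dual to $S_x$.

**Lemma 1.** *For $p=1$, the GEORCE-FM search direction is $h=-P_x^{-1}DE(x)$.*

*Proof.* See Appendix A.1. ∎

Thus *GEORCE-FM* is a preconditioned gradient method. The form $P_x$ omits the blocks $\ell_{vx}$ and $\ell_{xx}$ of the Hessian, which we recover from first derivatives. At each node $(x,v)$, choose a $G(x)$-orthonormal basis. Take forward differences of $\ell_v$ and $\ell_x$ in the position along this basis, with step $\delta/\sqrt d$, and symmetrize the approximation of $\ell_{xx}$. Inserting these blocks and $\ell_{vv}=G$ into the formula for $D^2e(x_i)$ gives a symmetric form $B_i$. Put $B=\sum_iw_iB_i$.

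**Algorithm 1 (Newton-FM).** Given $x\in\mathcal D$ and $\tau\in(0,1]$, repeat:

1. Set $\delta=\min\{\tau^2,\operatorname{res}(x)\}$, or $\delta=\tau^2$ if the residual vanishes. Halve $\delta$ until the difference points lie in $U$, and form $B$.
2. *Newton step.* If $B\succ0$ and $h=-B^{-1}DE(x)$ satisfies $E(x+h)\le E(x)+\frac14DE(x)[h]$, set $x\leftarrow x+h$ and $\tau\leftarrow\tau/2$.
3. *Curvature step.* Otherwise, if $B+\tau S_x$ is not positive definite, find $h$ with $S_x(h,h)=1$, $B(h,h)\le-\tau$ and $DE(x)[h]\le0$. If $E(x+\tau^2h)\le E(x)-\tau^5/4$, set $x\leftarrow x+\tau^2h$.
4. *Fallback step.* If neither step was accepted, let $h=-P_x^{-1}DE(x)$. Take the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $E(x+\alpha h)\le E(x)+\frac\alpha4DE(x)[h]$. Set $x\leftarrow x+\alpha h$ and $\tau\leftarrow\tau/2$.

**Complexity.** Forming $B$ takes $d+1$ calls per node. Each cell couples $(p+1)d$ unknowns. Cholesky elimination, proceeding along each curve from $a_i$ and treating $y$ last, therefore takes $O(NTp^3d^3)$ operations. If it meets a nonpositive pivot of $B+\tau S_x$, back substitution gives the direction in step 3. For $p=1$ the arithmetic cost is $O(NTd^3)$, as in [1]. Both counts exclude backtracking trials, which never occur in Theorem 4.

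**Convergence results.** The first result needs no curvature assumption.

**Proposition 2 (General metrics).** *Suppose the iterates $x^{(k)}$ stay in a compact subset of $\mathcal D$.*

1. *Some limit point $x^*$ satisfies $DE(x^*)=0$ and $D^2E(x^*)\succeq0$.*
2. *If $D^2E(x^*)$ is nonsingular, then $x^*$ is a strict local minimizer, $x^{(k)}\to x^*$, and $\|x^{(k+1)}-x^*\|=O(\|x^{(k)}-x^*\|^2)$.*

*Both hypotheses hold generically in the following sense. Let $p=1$ and let $(U,G)$ be complete. Fix $L$, the weights, a compact set $A\subset U$ and $\Lambda>0$. For all sufficiently large $T$ and almost every $a\in A^N$, they hold for every feasible start with $E\le\Lambda$.*

*Proof.* See Appendix A.2. ∎

## 4 Warm-started Newton-FM

We now pass from local minima of $E$ to the mean itself.

**Assumption 3.** The ball $\mathcal B$ satisfies (3) and lies in the chart. We are given curves $c_i$ in $\mathcal B$, of length at most $D$, from a common point $y^0$ to $a_i$. There are $m>0$ and an integer $q\ge1$ with the following property. If $x\in\mathcal B$ and $|z-x|_x\le1/m$, then $z\in U$ and

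$$\big|D^kG(z)[h_1,\dots,h_k](u,v)\big|\le k!\,m^k|h_1|_x\cdots|h_k|_x|u|_x|v|_x,\qquad1\le k\le q+2. \tag{4}$$

If the closure of $\mathcal B$ lies in the chart, compactness gives (4) for some $m$. If $G$ is also analytic, one $m$ serves for all $q$. For the standard examples in Section 6, $m=16$ works for every radius and dimension.

Replacing $G$ by $m^2G$ preserves geodesics, means and $r\sqrt\kappa$, and reduces (4) to the case $m=1$. We run the algorithms with this rescaled metric and measure errors in it. Set

$$L=1+3mD,\qquad\sigma=\cos(r\sqrt\kappa),\qquad\chi=L^2/\sigma^2.$$

Any larger value of $\chi$ may also be used. Let $\omega$ be the function that decreases linearly from $1$ at time $0$ to $0$ at the last grid point in $[0,1]$, and vanishes afterwards.

**Algorithm 2 (Warm start).** Given $\vartheta>0$, set $b_i=y^0$ and let $x$ be the constant star at $y^0$. Until every $b_i$ has reached the end of $c_i$, repeat:

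1. Advance along each $c_i$ to the first point $b_i'$ with $|b_i'-b_i|_{b_i}=\vartheta$, or to the end if there is none.
2. Set $x_i\leftarrow x_i+\omega\,(b_i'-b_i)$ and $b_i\leftarrow b_i'$.
3. With data $b$ and $\delta=\vartheta$, set $x\leftarrow x-B^{-1}DE(x)$.

**Convergence results.** Let $\gamma_i:[0,L]\to\mathcal B$ be the minimizing geodesic from $a_i$ to $\mu$. We measure the error on the worst curve:

$$\|h_i\|_i^2=\int_0^L\big(|h_i|_{\gamma_i}^2+|\dot h_i|_{\gamma_i}^2\big)\,dt,\qquad\|h\|=\max_i\|h_i\|_i.$$

**Theorem 4 (Global quadratic convergence).** *There are absolute constants $c>0$ and $C\ge1$ such that the following holds under Assumption 3. Let $p\ge q$, $T\ge C\chi^5$ and $\vartheta=c\chi^{-4}$. Then $E$ has a strict local minimizer $x^*$ with these properties.*

1. *Algorithm 2 is well defined and ends after at most $C\chi^5$ Newton steps.*
2. *Algorithm 1, started from its output with $\tau=\vartheta$, accepts the Newton step in every iteration. For all $k\ge0$,*
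$$\|x^{(k+1)}-x^*\|\le C\chi^2\|x^{(k)}-x^*\|^2,\qquad\|x^{(k)}-x^*\|\le2^{-2^k}.$$
3. *The limit approximates the exact solution. With $y^{(k)}$ the endpoint of $x^{(k)}$,*
$$\|x^*-\gamma\|\le C\chi^2\sqrt L\,(CL/T)^q,\qquad\operatorname{dist}(y^{(k)},\mu)\le C\|x^{(k)}-\gamma\|.$$

*Proof.* See Appendices A.3–A.7. ∎

The case $p=q=1$ concerns exactly the discrete problem of [1]. Higher degrees remove its first-order bias.

**Corollary 5 (Total cost).** *Suppose (4) holds for all $k$, and let $0<\varepsilon<1/4$. A point within distance $\varepsilon$ of $\mu$, and a star within $\varepsilon$ of $\gamma$, are obtained after $n=O(\chi^5+\log\log(1/\varepsilon))$ Newton steps. These steps use*

$$O\big(Nd\,\chi^5n\log(1/\varepsilon)\big)\text{ calls}\quad\text{and}\quad O\big(Nd^3\chi^5n\log^3(1/\varepsilon)\big)\text{ operations}.$$

*Proof.* Take $T=\lceil2C^2\chi^5\rceil$ and $p=q$. Since $L\le\sqrt\chi$, part 3 gives $\|x^*-\gamma\|\le2^{-p}$. Choose $p$ and $2^k$ of order $\log(1/\varepsilon)$. ∎

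The only further work is locating the points $b_i'$. On a straight segment this takes one call and $O(d^2)$ operations per point.

After the warm start one may also reuse each $B$ for $d$ consecutive steps, as in Shamanskii's method [19]. This averages two calls per node and step. Appendix A.7 shows that each block of $d$ steps takes an error $\epsilon$ to at most $(C\chi^2\epsilon)^d\epsilon$.

## 5 Extension to Finsler manifolds

For a Finsler metric $F$, let $\ell=F^2/2$ and use the fundamental tensor $G(x,v)=\ell_{vv}$ in $P$, $S$ and $B$. Euler's identity gives $\ell_v=G(x,v)v$, so the same differences are available. Remove from $\mathcal D$ the stars with zero velocity at some node.

Parts 1 and 2 of Proposition 2 then hold with the same proof. That proof uses only that $E$ is smooth and nonnegative, that $P$ and $S$ are continuous and positive definite, and that $B=D^2E+O(\delta)$ on compact sets. We do not claim Theorem 4 in this setting.

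## 6 Examples

**Charts with a universal constant.** Consider the following Hadamard manifolds:

- the hyperbolic half-space, with $G(x)=x_d^{-2}I$;
- positive definite matrices, with $G(Z)(u,v)=\operatorname{tr}(Z^{-1}uZ^{-1}v)$;
- the line, with $G(x)=(x+\mathrm i)^{-1}(x-\mathrm i)^{-1}=1/(1+x^2)$.

Each metric contains two inverses of affine functions. Its $k$th derivative is a sum of $(k+1)!$ terms with $k+2$ inverses each. Normalize these inverses at $x$, using congruence invariance in the matrix case. Each then has norm at most $2$ when $|z-x|_x\le1/2$. Since $(k+1)2^{k+2}\le16^k$, (4) holds with $m=16$ for all $k$, and $\chi=(1+48D)^2$.

**The rate of GEORCE-FM.** Take the third metric, with data $\pm\sinh R$, equal weights and $p=1$. The map $\operatorname{arsinh}$ is an isometry onto $\mathbb R$, so $\mu=0$ and we can take $D=R$. Let $x^*$ be the minimizer in Theorem 4. Its Hessian is positive definite by Appendix A.6.

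**Proposition 6.**

1. *Let $R=1/2$ and let $T$ be sufficiently large. Near $x^*$, the unit GEORCE-FM step $x\mapsto x^+$ passes the Armijo test with any constant at most $1/3$. Nevertheless, in any norm,*
$$\limsup_{x\to x^*}\frac{\|x^+-x^*\|}{\|x-x^*\|}\ge0.03.$$
2. *Let $R$ be sufficiently large, let $T\ge C\chi^5$, and let $n\le c'e^{2R}/R^2$ for a suitable absolute constant $c'>0$. Run GEORCE-FM with exact line search on $[0,1]$, or with any constant step in $(0,1]$. There are feasible starts $x^{(0)}\ne x^*$, arbitrarily close to $x^*$, for which*
$$E(x^{(n)})-E(x^*)\ge\tfrac12\big(E(x^{(0)})-E(x^*)\big).$$

*Proof.* See Appendix A.8. ∎

Part 1 contradicts the quadratic rate stated under local strict convexity in [1, Appendix A.7], and refining the grid does not restore it. The argument there treats $E(x)-E(x^*)$ as proportional to $\|x-x^*\|$. A smooth function cannot grow in this way at an interior minimum. Reading the hypothesis "strongly unique" in [1, Proposition 4] as linear growth would therefore make that statement vacuous.

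**The bias of degree one.** Take $G(x)=x^{-2}$ on $(0,\infty)$, with data $e^{\pm R}$ and equal weights, so that $\mu=1$. For $p=1$, the energy is proportional to $\sum_{t,i}(\lambda_{t,i}-1)^2$, where $\lambda_{t,i}$ are the ratios of consecutive grid values. At a critical point, $\lambda_{t,i}(\lambda_{t,i}-1)$ is constant along each curve, and the two constants sum to zero.

For large $T$, the ratios of $x^*$ exceed $1/2$, so they all equal $(y/a_i)^{1/T}$ on curve $i$. Solving for $y$ gives

$$\log y=T\log\frac{\cosh(R/T)}{\cosh(2R/T)}=-\frac{3R^2}{2T}+O(T^{-3}).$$

This discrete solution thus needs $T=\Omega(1/\varepsilon)$ for accuracy $\varepsilon$. Corollary 5 uses $O(\log(1/\varepsilon))$ nodes per curve for fixed $R$.

## 7 Conclusion

First derivatives of the metric suffice to optimize geodesics and their Fréchet mean jointly at a quadratic rate. In the range (3), the global phase has polynomial length and its result approximates the global mean. For analytic metrics, the total cost is linear in the number of data points and polylogarithmic in the accuracy.

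**Limitations.** A full iteration uses $d+1$ calls per node, where *GEORCE-FM* uses one. The powers of $\chi$ are not optimized, and an upper bound on $\chi$ must be supplied. The length $D$ can be much larger than the diameter of the data if the initial curves are poor. We work in one chart, do not analyse rounding, and report no numerical experiments. The exponential lower bound does not cover backtracking line search.

## References

1. F. M. Rygaard, S. Hauberg, S. Markvorsen. Simultaneous optimization of geodesics and Fréchet means. arXiv:2511.04301.
2. F. M. Rygaard, S. Hauberg. GEORCE: a fast new control algorithm for computing geodesics. arXiv:2505.05961.
3. B. Afsari. Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.* 139 (2011).
4. B. Afsari, R. Tron, R. Vidal. On the convergence of gradient descent for finding the Riemannian center of mass. *SIAM J. Control Optim.* 51 (2013). Numbering follows arXiv:1201.0925.
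5. H. Karcher. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.* 30 (1977).
6. W. S. Kendall. Probability, convexity, and harmonic maps with small image I. *Proc. London Math. Soc.* 61 (1990).
7. D. Groisser. Newton's method, zeroes of vector fields, and the Riemannian center of mass. *Adv. Appl. Math.* 33 (2004).
8. A. Séguin, D. Kressner. Continuation methods for Riemannian optimization. arXiv:2106.08839.
9. H. Hirai, H. Nieuwboer, M. Walter. Interior-point methods on manifolds: theory and applications. arXiv:2303.04771.
10. I. McPherson, M. Maggioni. Computing Fréchet means on unknown submanifolds of Riemannian manifolds. arXiv:2610.22592.
11. M. Rumpf, B. Wirth. Variational time discretization of geodesic calculus. *IMA J. Numer. Anal.* 35 (2015).
12. E. L. Allgower, K. Böhmer, F. A. Potra, W. C. Rheinboldt. A mesh-independence principle for operator equations and their discretizations. *SIAM J. Numer. Anal.* 23 (1986).
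13. J. E. Dennis, R. B. Schnabel. *Numerical Methods for Unconstrained Optimization and Nonlinear Equations.* Prentice-Hall, 1983.
14. J. J. Moré, D. C. Sorensen. On the use of directions of negative curvature in a modified Newton method. *Math. Program.* 16 (1979).
15. W. W. Hager, H. Hou, S. Mohapatra, A. V. Rao, X.-S. Wang. Convergence rate for a Radau hp collocation method applied to constrained optimal control. *Comput. Optim. Appl.* 74 (2019).
16. Y. T. Lee, S. Vempala. Geodesic walks in polytopes. *STOC*, 2017.
17. Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.
18. P. J. Davis, P. Rabinowitz. *Methods of Numerical Integration.* Academic Press, 1984.
19. V. E. Shamanskii. A modification of Newton's method. *Ukrainian Math. J.* 19 (1967).
20. W. Jäger, H. Kaul. Uniqueness and stability of harmonic maps and their Jacobi fields. *Manuscripta Math.* 28 (1979).
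21. H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* 11 (1959).

## Appendix A: Proofs and derivations

### A.1 The GEORCE-FM direction

Let $u_{t,i}$ be the increments of $x$. Put $G_{t,i}=G(x_{t,i})$ and $\nu_{t,i}=w_i\nabla_x(u_{t,i}^\top G(x)u_{t,i})|_{x_{t,i}}$. The update in [1, Proposition 3] is the feasible star $x+h$ whose increments $\tilde u$ satisfy, for some multipliers $\pi_{t,i}$,

$$2w_iG_{t,i}\tilde u_{t,i}=-\pi_{t,i},\qquad\pi_{t-1,i}-\pi_{t,i}=\nu_{t,i},\qquad\sum_i\pi_{T-1,i}=0.$$

For $k\in X$, summation by parts gives

$$\sum_{t,i}\big[2w_i\tilde u_{t,i}^\top G_{t,i}(k_{t+1,i}-k_{t,i})+\nu_{t,i}^\top k_{t,i}\big]=0.$$

The left side equals $2\Delta\,(DE(x)[k]+P_x(h,k))$. ∎

### A.2 Convergence for general metrics

In this subsection, constants may depend on the discrete problem. On a compact neighbourhood of the iterates, the derivatives of $E$ up to order three are bounded. The forms $P$ and $S$ are uniformly equivalent to a Euclidean norm there, and $\|B-D^2E\|\le C\delta$ for small $\delta$.

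*Part 1.* An accepted curvature step lowers $E\ge0$ by $\tau^5/4$ and leaves $\tau$ unchanged. The set $\mathcal J$ of Newton and fallback iterations is therefore infinite, and $\tau\to0$.

A late iteration in $\mathcal J$ lowers $E$ by at least $c\operatorname{res}(x)^2$. For a Newton step this follows from $0\prec B\preceq CS$. For a fallback step, Taylor's theorem bounds the accepted $\alpha$ away from zero. Hence the residual tends to zero along $\mathcal J$.

If $B+\tau S$ is not positive definite and $\tau$ is small, then

$$E(x+\tau^2h)-E(x)\le\tfrac12\tau^4(-\tau+C\tau^2)+C\tau^6\le-\tau^5/4,$$

so the curvature step is accepted. Thus $B+\tau S\succ0$ at every late iteration in $\mathcal J$. Any limit point along $\mathcal J$ has the required properties.

*Part 2.* Now $D^2E(x^*)\succ0$. For $x$ near $x^*$ and small $\tau$, we have $B\succeq cI$. The Newton direction satisfies $E(x+h)-E(x)=-(\frac12+o(1))B(h,h)$ as $(x,\tau)\to(x^*,0)$, so it is accepted. Taylor's theorem gives

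$$\|x+h-x^*\|\le C(\|x-x^*\|+\delta)\|x-x^*\|.$$

If $x\ne x^*$, then $\delta\le\operatorname{res}(x)\le C\|x-x^*\|$. If $x=x^*$, then $h=0$. A sufficiently late iterate close to $x^*$ therefore starts a quadratically convergent tail.

*Genericity.* Let $w=\min_iw_i$. If $E\le\Lambda$, the increments of each curve satisfy

$$|u_t|_{x_t}\le(2\Delta\Lambda/w)^{1/2},\qquad\sum_t|u_t|_{x_t}\le R_0:=(2L\Lambda/w)^{1/2}.$$

By completeness, the closed $2R_0$-neighbourhood $K$ of $A$ is compact. Choose $s_0>0$ so that two properties hold whenever $x\in K$ and $|u|_x\le s_0$:

- the segment $[x,x+u]$ lies in $U$ and has length at most $2|u|_x$;
- the matrix $D_x(G(x)u)-G(x)$ is invertible.

For large $T$, every increment has norm at most $s_0$. Induction on $t$ then places all grid values in $K$, so $\{E\le\Lambda\}$ is a compact subset of $\mathcal D$. The iterates stay in this set.

The Hessian of $e$ in $(x_0,\dots,x_T)$ is block tridiagonal. Its off-diagonal blocks are the matrices above, up to transposition and the factor $1/\Delta$. On the open set where these blocks are invertible, regard $DE\in X^*$ as a function of both the free variables and the data.

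Suppose $h\in X$ annihilates the range of the derivative of this map. Then rows $0,\dots,T-1$ of the $i$th tridiagonal matrix annihilate $h_i$, with row $0$ coming from variation of $a_i$. Since $h_i(0)=0$, these rows successively force $h_i=0$. The map is therefore a submersion. By Sard's theorem in its parametric form, for almost every $a$ all critical points in this open set are nondegenerate. ∎

### A.3 Conventions and elementary estimates

In A.3–A.7 the metric is rescaled so that (4) holds with $m=1$. The letters $c,C$ denote absolute constants that may change between occurrences. We assume $\Delta\le1/2$.

Consider any data in $\mathcal B$ whose distances to their mean $\mu$ are at most $L$. The geodesics $\gamma_i$ then satisfy

$$|\dot\gamma_i|\le1,\qquad\sum_iw_i\dot\gamma_i(L)=0. \tag{5}$$

Unmarked pointwise norms are taken at $\gamma_i(t)$, with dual norms for covectors. Put $\|h\|_w^2=\sum_iw_i\|h_i\|_i^2$, and let $\mathcal X$ be the analogue of $X$ with $H^1$ in place of $V$.

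Condition (4) with $k=1$ has three consequences:

- If $x\in\mathcal B$ and $|z-x|_x\le\frac12$, then $\frac12G(x)\preceq G(z)\preceq\frac32G(x)$.
- Along a curve of length at most one in $\mathcal B$, the squared norm of a fixed vector changes by a factor of at most $\exp(1)$.
- The Christoffel map satisfies $|\Gamma(u,v)|\le\frac32|u||v|$ on $\mathcal B$.

We can thus freeze the metric on any time interval of length at most one, losing an absolute factor. The fundamental theorem of calculus gives, for $t,t'$ in one cell $I$,

$$\sup|h|\le C\|h\|_i,\qquad|h(t)-h(t')|\le C\sqrt\Delta\,\|\dot h\|_{L^2(I)}. \tag{6}$$

For $h\in V$ and a metric frozen on each cell, $Q$ integrates $|\dot h|^2$ exactly. Positivity of the weights and the second bound in (6) then give

$$c\|h\|_i^2\le Q(|h|^2+|\dot h|^2)\le C\|h\|_i^2, \tag{7}$$

uniformly in $p$. Finally, $\|\omega v\|_i\le C|v|_{\gamma_i(0)}$ and $\|\omega(L-\cdot)v\|_i\le C|v|_\mu$.

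### A.4 Stability of the geodesic star

Let $H_i=D^2\mathcal E(\gamma_i)$, computed in the chart. By (4) and (5), $|H_i(h,k)|\le C\|h\|_i\|k\|_i$. Norms of multilinear forms on the $i$th curve will refer to $\|\cdot\|_i$.

**Lemma 7.** *With $\lambda=c/\chi$, we have $\sum_iw_iH_i(h_i,h_i)\ge\lambda\|h\|_w^2$ for all $h\in\mathcal X$.*

*Proof.* We use Jacobi's substitution, with the weight familiar from uniqueness theorems for harmonic maps [20, 6]. Let $f=\cos(\sqrt\kappa\operatorname{dist}(o,\cdot))$, so that $\sigma\le f\le1$ on $\mathcal B$. For $\kappa>0$, Hessian comparison [4, (2.4)] states that $s=\operatorname{dist}(o,\cdot)$ satisfies

$$\nabla^2s\succeq\sqrt\kappa\cot(\sqrt\kappa s)\,(G-ds\otimes ds)\quad\text{on }\mathcal B\setminus\{o\}.$$

Hence $\nabla^2f\preceq-\kappa fG$. This also holds for $\kappa=0$, where $f=1$.

Fix $i$ and omit the index. Put $\varphi=f\circ\gamma$, $h=\varphi\psi$ and $\eta=h(L)$. Let $D_t=d/dt+\Gamma(\dot\gamma,\cdot)$ be the covariant derivative. The second variation formula for $\gamma+sh$ gives

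$$H(h,h)\ge\int_0^L\big(|D_th|^2-\kappa|\dot\gamma|^2|h|^2\big)\,dt+\langle\Gamma(\eta,\eta),\dot\gamma(L)\rangle_\mu.$$

We also have $\ddot\varphi\le-\kappa|\dot\gamma|^2\varphi$ and

$$|D_th|^2=\varphi^2|D_t\psi|^2+\frac d{dt}\big(\varphi\dot\varphi|\psi|^2\big)-\varphi\ddot\varphi|\psi|^2.$$

Therefore

$$H(h,h)\ge\sigma^2\int_0^L|D_t\psi|^2dt+\Big\langle\Gamma(\eta,\eta)+|\eta|^2\frac{\nabla f(\mu)}{f(\mu)},\ \dot\gamma(L)\Big\rangle_\mu.$$

The first entry of the inner product is the same for all curves. By (5), these boundary terms cancel in the weighted sum.

Since $\psi(0)=0$, we have $\int|\psi|^2\le L^2\int|D_t\psi|^2$. Moreover $|\dot\varphi|\le2r\sqrt\kappa/L\le\pi$. Thus $|h|+|\dot h|\le C(|\psi|+|D_t\psi|)$, and $\|h\|_i^2\le CL^2\int|D_t\psi|^2$. ∎

This weighted estimate says little about a curve of small weight. The next lemma controls every curve, using the fact that the curves interact only through their endpoint.

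**Lemma 8.** *Let $Y$ be $X$ or $\mathcal X$. Let $A_i$ be symmetric forms, on $V$ or $H^1$ respectively, with $\|A_i-H_i\|\le\lambda/2$. Then $\sum_iw_iA_i\ge\frac\lambda2\|\cdot\|_w^2$ on $Y$. If $h\in Y$ satisfies*

$$\sum_iw_iA_i(h_i,k_i)=\sum_iw_if_i(k_i)\quad\text{for all }k\in Y,$$

*where the linear functionals $f_i$ have norm at most $F$, then $\|h\|\le C\chi^2F$.*

*Proof.* The first claim follows from Lemma 7. Testing with $k=h$ gives $\|h\|_w\le2F/\lambda$. By (6), the common endpoint $\eta$ satisfies

$$|\eta|\le C\min_i\|h_i\|_i\le C\|h\|_w\le CF/\lambda.$$

Fix $i$ and write $h_i=v+g$ with $v=\omega(L-\cdot)\eta$. Then $g$ vanishes at both ends. Test with the element of $Y$ whose $i$th component is $g$ and whose other components are zero. The factor $w_i$ cancels, both in the equation and in the coercivity bound. We obtain

$$\tfrac\lambda2\|g\|_i^2\le A_i(g,g)=f_i(g)-A_i(v,g)\le(F+C|\eta|)\|g\|_i.$$

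Hence $\|h_i\|_i\le CF/\lambda^2$. ∎

### A.5 Discretization error

Let $\xi_i=G(\gamma_i)\dot\gamma_i$. The geodesic equation reads $\dot\xi_i=\ell_x(\gamma_i,\dot\gamma_i)$.

**Lemma 9.** *For a suitable absolute constant $C_0$, put $\varepsilon_\Delta=\sqrt L\,(C_0\Delta)^q$. If $\Delta\le c$, there is a feasible star $z$ with $\|z-\gamma\|\le\varepsilon_\Delta$ and the following properties.*

1. *If $x$ is feasible, $\|x-z\|\le c$ and $\delta\le c$, then $|x_i-\gamma_i|\le\frac12$ pointwise and the difference points lie in $U$. Moreover*
$$\|D^2e(x_i)\|+\|D^3e(x_i)\|\le C,\qquad\|B_i-D^2e(x_i)\|\le C\delta.$$
2. *On $V$, we have $\|D^2e(z_i)-H_i\|\le C\Delta$.*
3. *For $h\in V$ with $h(0)=0$, we have $|De(z_i)[h]-\xi_i(L)\cdot h(L)|\le\varepsilon_\Delta\|h\|_i$.*

*Proof.* We omit $i$ and first show that

$$|\gamma^{(k)}|+|\xi^{(k)}|\le k!\,C^k,\qquad1\le k\le q+1. \tag{8}$$

Fix $t_0$ and choose affine coordinates with $\gamma(t_0)=0$ and $G(0)=I$. Let $\tilde G$ be the Taylor polynomial of $G$ of degree $q+2$. Splitting each argument into real and imaginary parts, (4) bounds its term of degree $k$ by $2^{k+2}|\zeta|^k$ for $\zeta\in\mathbb C^d$. On $|\zeta|\le1/32$ we thus have $\|\tilde G-I\|\le\frac12$ and $\|D\tilde G\|\le C$.

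The Christoffel map of $\tilde G$ is therefore holomorphic there and bounded by an absolute constant. Picard iteration, with the initial data of $\gamma$, gives a holomorphic geodesic of $\tilde G$ on a disc of absolute radius. Its position, velocity and momentum are bounded by absolute constants. The derivatives in (8) depend only on derivatives of $G$ up to order $q+1$ at $0$, so Cauchy's estimate proves (8).

On each cell, take the Taylor polynomial of $\gamma$ of degree $q$ at the left endpoint. Add a linear term so that it also agrees with $\gamma$ at the right endpoint. This defines a feasible $z$. By (8),

$$|z-\gamma|+|\dot z-\dot\gamma|\le(C\Delta)^q \tag{9}$$

pointwise, which gives $\|z-\gamma\|\le\varepsilon_\Delta$.

*Part 1.* Write $x=z+g$. The pointwise claims follow from (6) and (9), and $|\dot x|\le2+|\dot g|$. For $j=2,3$, condition (4) bounds the integrand of $D^je(x)[h_1,\dots,h_j]$ by a constant times a sum of terms of the forms

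$$|\dot x|^2\prod_{l}|h_l|,\qquad|\dot x||\dot h_1|\prod_{l>1}|h_l|,\qquad|\dot h_1||\dot h_2|\prod_{l>2}|h_l|,$$

with the indices permuted. After substituting $2+|\dot g|$ for $|\dot x|$, each product has at least two factors, of which at most two are derivatives. Apply Cauchy–Schwarz and (7) to two factors that include all the derivatives. Bound the remaining factors by (6).

Each column of the difference approximation to $\ell_{vx}$ has error at most $C\delta|\dot x|/\sqrt d$. For $\ell_{xx}$ the bound is $C\delta|\dot x|^2/\sqrt d$. Passing to operator norms costs a factor $\sqrt d$. The preceding argument then gives $\|B_i-D^2e(x_i)\|\le C\delta$.

*Part 2.* Consider a cell $I$ with left endpoint $t_0$. In both forms, freeze the coefficients at $(\gamma(t_0),\dot\gamma(t_0))$. Replace the undifferentiated arguments $h,k$ by their values at $t_0$. By (4) and (6)–(9), applied on $I$, each form changes by at most $C\Delta\|h\|_{H^1(I)}\|k\|_{H^1(I)}$. The remaining integrand is a polynomial of degree at most $2p-2$, on which $Q$ is exact. Sum over the cells.

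*Part 3.* By (7) and (9), $De(z)[h]$ differs from $Q(\xi\cdot\dot h+\dot\xi\cdot h)$ by at most $(C\Delta)^q\sqrt L\,\|h\|_i$. The exact integral of $\xi\cdot\dot h+\dot\xi\cdot h$ is $\xi(L)\cdot h(L)$. On a cell, split this integrand as

$$\xi\cdot\dot h+\dot\xi\cdot h(t_0)+\dot\xi\cdot(h-h(t_0)).$$

Replace the three coefficients by their Taylor polynomials of degrees $q-1$, $q-1$ and $q-2$, taking the last to be zero if $q=1$. Since $q\le p$, all three products have degree at most $2p-2$ and are integrated exactly. By (6) and (8), the remainder is at most

$$(C\Delta)^q\big(|\dot h|+|h(t_0)|+\Delta^{-1/2}\|\dot h\|_{L^2(I)}\big).$$

Its integral and its quadrature on $I$ are both at most $(C\Delta)^q\sqrt\Delta\,\|h\|_{H^1(I)}$. Cauchy–Schwarz over the $T$ cells completes the proof. ∎

### A.6 Uniform local convergence

**Lemma 10.** *There are absolute constants $c_1>0$ and $C_1\ge1$ with the following property. Put $\rho=c_1\chi^{-2}$, fix $\theta\in(0,1]$, and let $T\ge C(\theta)\chi^5$. Then $E$ has a critical point $x^*$ with positive definite Hessian such that*

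$$\|x^*-\gamma\|\le C\chi^2\varepsilon_\Delta\le\theta\rho.$$

*Let $x,\tilde x$ be feasible and within $\rho$ of $x^*$. Form $B$ at $\tilde x$ with $\delta\le\rho$. Then $B\succ0$, and $x^+=x-B^{-1}DE(x)$ passes the test in step 2 of Algorithm 1. Moreover*

$$\|x^+-x^*\|\le\frac{\|x-x^*\|+\|\tilde x-x^*\|+\delta}{3\rho}\,\|x-x^*\|, \tag{10}$$

*and $0<\operatorname{res}(x)\le C_1\|x-x^*\|$ if $x\ne x^*$.*

*Proof.* Since $L\le\sqrt\chi$, the condition on $T$ makes $\chi\Delta$ and $\chi^4\varepsilon_\Delta$ as small as required. Let $\mathcal N$ be the closed ball of feasible stars with centre $z$ and radius $2\rho$. By Lemma 9, the forms $D^2e(x_i)$ and $B_i$ at points of $\mathcal N$ lie within $C(\Delta+\rho)\le\lambda/2$ of $H_i$. Lemma 8 applies to them. In particular, $E$ is strictly convex on $\mathcal N$.

Consider $\Phi(x)=x-D^2E(z)^{-1}DE(x)$. Lemma 8 and the third derivative bound give it the Lipschitz constant $C\chi^2\rho\le\frac12$ on $\mathcal N$, provided $c_1$ is small. By (5), for $k\in X$,

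$$DE(z)[k]=\sum_iw_i\big(De(z_i)[k_i]-\xi_i(L)\cdot k_i(L)\big).$$

Lemmas 8 and 9 therefore give $\|\Phi(z)-z\|\le C\chi^2\varepsilon_\Delta\le\rho/2$. The contraction principle yields a fixed point $x^*$ with $\|x^*-z\|\le2C\chi^2\varepsilon_\Delta\le\rho$. This proves the first claim.

Let $\bar A_i$ be the average of $D^2e$ along the segment from $x_i^*$ to $x_i$. Then

$$B(x^+-x^*,k)=\sum_iw_i(B_i-\bar A_i)(x_i-x_i^*,k_i),$$

and $\|B_i-\bar A_i\|\le C(\|x-x^*\|+\|\tilde x-x^*\|+\delta)$. Lemma 8 gives (10), again for small $c_1$. In particular, $x^+\in\mathcal N$.

Put $h=x^+-x$. On the segment from $x$ to $x^+$,

$$D^2E[h,h]\le B(h,h)+C\rho\|h\|_w^2\le\tfrac32B(h,h).$$

Since $DE(x)[h]=-B(h,h)$, we obtain $E(x^+)-E(x)\le\frac14DE(x)[h]$.

Finally, $|DE(x)[k]|\le C\|x-x^*\|\,\|k\|_w$, and $S_x\ge c\|\cdot\|_w^2$ by (7). This bounds the residual. It vanishes only at $x^*$ by strict convexity. ∎

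### A.7 Global convergence to the mean

We now prove Theorem 4. In the rescaled metric, the curves $c_i$ have length at most $D_0=(L-1)/3$. We take $\vartheta\le1/6$.

*Number of stages.* Until it reaches $b_i'$, the curve $c_i$ stays in $\{|z-b_i|_{b_i}\le\vartheta\}$. Each full advance therefore uses length at least $\vartheta/2$. There are at most $L/\vartheta+1=O(\chi^5)$ stages. Also $\operatorname{dist}(b_i,b_i')\le2\vartheta$.

*Motion of the exact solution.* Join $b_i$ to $b_i'$ by the minimizing geodesic $b_i(s)$, $0\le s\le1$. These points lie in $\mathcal B$, within $D_0+2\vartheta$ of $y^0$. Their mean is within $D_0+2\vartheta$ of at least one of them, as follows by comparing the objective at the mean with its value at $y^0$. It is thus within $3(D_0+2\vartheta)\le L$ of all of them. So A.3–A.6 apply to the corresponding stars $\gamma^s$.

Minimizing geodesics in $\mathcal B$ depend smoothly on their endpoints. At the mean, the Hessian of the objective (1) in a direction $\eta$ equals $2L\sum_iw_iH_i(h_i,h_i)$, where $h\in\mathcal X$ is the induced variation of the geodesics. It is positive definite by Lemma 7. By the implicit function theorem and uniqueness of the critical point, $\gamma^s$ is smooth in $s$.

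Put $J=\partial_s\gamma^s$. Differentiating the stationarity condition gives $\sum_iw_iH_i(J_i,k_i)=0$ for all $k\in\mathcal X$. Apply Lemma 8 to $h_i=J_i-\omega\,\partial_sb_i$ and $f_i=-H_i(\omega\,\partial_sb_i,\cdot)$. This gives $\|J\|\le C\chi^2\vartheta$ in the norm of $\gamma^s$.

By (6), each curve $s\mapsto\gamma_i^s(t)$ has length at most $C\chi^2\vartheta\le1$. The norms for different $s$ are therefore equivalent up to an absolute factor, and

$$\|\gamma^1-\gamma^0\|\le C\chi^2\vartheta. \tag{11}$$

*Induction over the stages.* Fix an absolute $\theta\in(0,1]$, specified below. Choose the constants in the theorem so that Lemma 10 applies and $\chi^2\vartheta\le\theta\rho$. We claim that after each stage, $x$ is within $\theta\rho$ of the minimizer $x_b^*$ for the current data. Initially, the constant star equals $z$ and is critical, so it equals $x_b^*$.

Let $\hat x=x+\omega(b'-b)$ be the shifted star. Then

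$$\hat x-x_{b'}^*=(x-x_b^*)+(x_b^*-\gamma^0)+(\gamma^0-\gamma^1)+(\gamma^1-x_{b'}^*)+\omega(b'-b).$$

By Lemma 10, (11) and the norm equivalence, its norm for the new data is at most $C_2\theta\rho$. Here $C_2\ge1$ is absolute and does not depend on $\theta$. Take $\theta=\min\{C_2^{-2},(2C_1)^{-1}\}$. Then (10) applies with $\delta=\vartheta\le\theta\rho$, and the error after the Newton step is at most $C_2^2\theta^2\rho\le\theta\rho$. This proves the claim and part 1.

*Final iterations.* Put $\epsilon_k=\|x^{(k)}-x^*\|$, so that $\epsilon_0\le\theta\rho$. Since $\delta\le\vartheta^2\le\rho$, Lemma 10 shows inductively that every Newton step is accepted. If $\epsilon_k=0$, the iterate stays fixed. Otherwise $\delta\le C_1\epsilon_k$, and (10) gives

$$\epsilon_{k+1}\le C_1\epsilon_k^2/\rho.$$

As $C_1\epsilon_0/\rho\le\frac12$, it follows that $C_1\epsilon_k/\rho\le2^{-2^k}$. This proves part 2. The first bound in part 3 is in Lemma 10. The second follows from (6) and comparison of the metrics along the segment $[\mu,y^{(k)}]$.

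If $B$ is formed at an iterate with error $\epsilon\le\theta\rho$ and then reused, (10) gives the contraction factor $C_1\epsilon/\rho\le\frac12$ in each subsequent step. This proves the statement at the end of Section 4. ∎

### A.8 Lower bounds for GEORCE-FM

Let $A=P_{x^*}^{-1}D^2E(x^*)$. This operator is self-adjoint for $P_{x^*}$, with extreme eigenvalues $0<\lambda_-\le\lambda_+$. By Lemma 1, a step of size $\alpha\in[0,1]$ gives

$$x^+-x^*=(I-\alpha A)(x-x^*)+O(\|x-x^*\|^2). \tag{12}$$

Rescaling time or the metric does not change $A$.

*Part 1.* Use the original metric and the interval $[0,1]$. Put $s(t)=\operatorname{sech}(R(1-t))$. On each curve, the continuous versions of the two forms are

$$H(h,h)=\int_0^1\big((sh)'\big)^2dt,\qquad P(h,h)=\int_0^1s^2(h')^2dt.$$

Since $h(0)=0$ and $s'(1)=0$, integration by parts gives

$$H(h,h)-P(h,h)=-\int_0^1ss''h^2dt=R^2\int_0^1s^2(2s^2-1)h^2dt.$$

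For $R=\frac12$ we have $\frac34\le s^2\le1$. Using $\int h^2\le\frac12\int(h')^2$, we get $P\le H\le\frac76P$. The choice $h(t)=t$ gives $H(h,h)\ge\frac{33}{32}P(h,h)$.

As $T\to\infty$, Lemmas 9 and 10 show that the discrete Hessian approaches $H$ uniformly on the unit ball of $X$. Freezing coefficients on each cell gives the same statement for $P$. For large $T$, the spectrum of $A$ thus lies in $[0.9,1.2]$, and $\lambda_+\ge1.03$.

Near $x^*$, the unit step $h$ changes $E$ by at most $(-1+0.6+o(1))P_x(h,h)$, so the Armijo test is passed. Applying (12) along an eigenvector for $\lambda_+$ proves the bound on the limit superior.

*Part 2.* Return to $[0,L]$, where $L=1+48R$. Take $h=1-\omega$ on both curves. Its derivative is bounded and supported in $[0,1]$, where $G(x_i^*)\le Ce^{-2R}$. Hence $P_{x^*}(h,h)\le Ce^{-2R}$. Since $h(L)=1$, Lemma 8 and (6) give $D^2E(x^*)[h,h]\ge c/R^2$. Thus $\lambda_+\ge ce^{2R}/R^2$.

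The test function $\omega(L-\cdot)$ is supported where $G$ is bounded above and below by absolute constants. It gives $\lambda_-\le C$. Therefore

$$\beta:=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}\ge1-CR^2e^{-2R}.$$

We now use the classical zigzag of steepest descent [21]. Let $v_\pm$ be $P_{x^*}$-orthonormal eigenvectors for $\lambda_\pm$, and start at

$$x^{(0)}=x^*+\epsilon\,(v_+/\lambda_++v_-/\lambda_-).$$

For the quadratic model at $x^*$, exact line search always selects $\alpha=2/(\lambda_++\lambda_-)$, which lies in $(0,1)$ for large $R$. Each step multiplies the two error components by $-\beta$ and $\beta$.

As $\epsilon\to0$, the actual energy gap along the search segment, divided by $\epsilon^2$, converges uniformly to the corresponding strictly convex quadratic. Its minimizers therefore converge as well. By (12) and induction over the first $n$ steps,

$$\lim_{\epsilon\to0}\frac{E(x^{(n)})-E(x^*)}{E(x^{(0)})-E(x^*)}=\beta^{2n}.$$

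This exceeds $\frac12$ when $n\le c'e^{2R}/R^2$ and $c'$ is small.

For a constant step $\alpha$, at least one of $|1-\alpha\lambda_+|$ and $|1-\alpha\lambda_-|$ is at least $\beta$. Starting along the corresponding eigenvector gives the same conclusion. ∎
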